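# Approximation Thresholds for Correlation Clustering with Tight Triangle Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Packings of bad triangles give a lower bound $\mathsf{LB}$ on the optimum $\mathsf{OPT}$ of correlation clustering, and they are used to certify the output of heuristics on large incomplete graphs. We ask whether the existence of a good certificate makes a good clustering easy to find. When $\mathsf{OPT}=\mathsf{LB}$, we show that the approximation threshold is exactly 2: a combinatorial algorithm attains this ratio, and every smaller constant is NP-hard. We then make the algorithm robust. For every fixed $k\ge1$ and $\varepsilon>0$, we find in polynomial time a clustering of expected cost at most
$$\Big(2+\frac1{2^k-1}+\varepsilon\Big)\mathsf{LB}+O\big(\log^{(k+1)/2}n\big)\,(\mathsf{OPT}-\mathsf{LB}).$$
This algorithm uses semidefinite programming. For the standard metric LP we determine the whole trade-off: if the second term may lose a factor $O(\log^c n)$, where $c\ge1$, the infimum of the possible coefficients of $\mathsf{LB}$ is $2+1/(2^{\lfloor c\rfloor}-1)$.

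## 1. Introduction

Correlation clustering (CC), due to Bansal et al. (2004), asks for a partition of a signed graph that disagrees with as few edge signs as possible. On incomplete graphs, the best known polynomial-time approximation ratio is $O(\log n)$ (Charikar et al., 2005; Demaine et al., 2006).

Much better ratios can often be certified for a given input (Lange et al., 2018; Veldt, 2022). Every clustering makes a mistake on each *bad triangle*, that is, each triangle with exactly one negative edge. The value $\mathsf{LB}$ of a maximum fractional packing of bad triangles is therefore at most $\mathsf{OPT}$. Lüderssen, Bercea and Neumann (2026) approximate this bound on graphs with millions of edges. They certify an average ratio of 1.97 for a heuristic and contrast it with the worst-case hardness of CC.

Such a certification needs two things: the bound must be close to the optimum, and the heuristic must find a solution close to the optimum. It is not clear whether the first helps with the second. We therefore ask: *If a graph has a good triangle certificate, how good a clustering can we find efficiently?*

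**Our contributions.** Call a graph *tight* if $\mathsf{OPT}=\mathsf{LB}$. We settle the question for tight graphs. An optimal packing can be turned into a 2-approximate clustering in near-linear time (Theorem 2). On the other hand, it is NP-hard to distinguish $\mathsf{OPT}=\mathsf{LB}$ from $\mathsf{OPT}\ge(2-\varepsilon)\mathsf{LB}$ (Theorem 7). This holds even if all triangles are vertex-disjoint, so that the certificate is trivial to compute. Thus, unless P = NP, no efficient heuristic can guarantee an instance-specific ratio of $2-\varepsilon$, even on inputs where ratio 1 is attainable.

Next, we consider graphs that are only close to tight. Let
$$a_k=2+\frac1{2^k-1},\qquad\text{so that}\qquad a_1=3,\quad a_2=\tfrac73,\quad a_3=\tfrac{15}7,\ \dots$$
We give an algorithm that pays $(a_k+\varepsilon)\mathsf{LB}$ plus $O(\log^{(k+1)/2}n)$ times the excess $\mathsf{OPT}-\mathsf{LB}$ (Theorem 4). In particular, ratio $2+\varepsilon$ is achievable whenever the relative excess is at most a suitable inverse power of $\log n$.

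Finally, we show that the sequence $a_k$ is the exact answer for the metric LP. Its trade-off is a staircase: each additional full power of $\log n$ lowers the coefficient from $a_k$ to $a_{k+1}$, and fractional powers gain nothing (Corollary 12). Our semidefinite algorithm goes beyond this barrier. For example, with a factor $O(\log^{3/2}n)$ it reaches $7/3+\varepsilon$, while the LP cannot go below 3.

All our results are worst-case theorems about the disagreement objective. We report no experiments.

**Related Work.** The closest work is in parameterized complexity. Van Bevern et al. (2018) studied edge modification problems above packing lower bounds. Li et al. (2019) proved that on complete graphs it is NP-hard to decide whether the optimum equals the size of a given edge-disjoint packing of bad triangles. These results concern exact solutions, and we know of no earlier study of the approximation threshold on tight graphs. The baseline from standard techniques is the local-ratio method (Bar-Yehuda and Even, 1985). Applying an $O(\log n)$-approximation to the edge capacities that the packing leaves unused gives $3\,\mathsf{LB}+O(\log n)(\mathsf{OPT}-\mathsf{LB})$, which is our case $k=1$.

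On complete graphs, $\mathsf{OPT}\le3\,\mathsf{LB}$ always holds (Ailon et al., 2008), and approximation ratios well below 2 are known (e.g., García-Soriano and Schohn, 2026). Adriaens and Tatti (2026) give 2-approximations for covering all bad triangles of a general graph and show that this problem is as hard as vertex cover. Our factor 2 has a different source, since covering is trivial on our hard instances.

Chawla et al. (2006) ruled out constant ratios for general CC under the Unique Games Conjecture, a proof of which has been announced (OpenAI, 2026a). As we show in Section 4.3, this hardness extends to any constant relative excess, but it does not cover tight graphs. The announced 2-to-1 theorem with perfect completeness (OpenAI, 2026b) may offer another route to Theorem 7. Our proof uses neither announcement and is a direct reduction from a graph coloring theorem of Khot (2001).

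## 2. Preliminaries

Throughout, $G=(V,E^+\cup E^-)$ is a simple unweighted signed graph with $n$ vertices and $m$ edges. For a partition $\pi$, we write $u\sim v$ if $u$ and $v$ share a cluster. A *mistake* is a positive edge between clusters or a negative edge inside a cluster. We write $\mathrm{disagr}(\pi)$ for the number of mistakes and $\mathsf{OPT}$ for its minimum.

**Triangle Certificates.** We write a bad triangle as $t=(u,v,w)$, where $uw$ is the negative edge. The number of mistakes on $t$ is
$$c_\pi(t)=\mathbf 1[u\not\sim v]+\mathbf 1[v\not\sim w]+\mathbf 1[u\sim w]=\begin{cases}1&\text{if }v\sim u\text{ or }v\sim w,\\ 2+\mathbf 1[u\sim w]&\text{otherwise.}\end{cases}\tag{1}$$
A *packing* assigns a weight $x_t\ge0$ to each bad triangle so that every edge has *residual capacity* $r_e=1-\sum_{t\ni e}x_t\ge0$. Its value is $|x|=\sum_tx_t$, and $\mathsf{LB}$ is the maximum value of a packing.

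**Relaxations.** For a pseudometric $d:V\times V\to[0,1]$, let $\mathrm{cost}_d(uv)$ be $d(u,v)$ if $uv\in E^+$ and $1-d(u,v)$ if $uv\in E^-$. Let $\mathrm{val}(d)=\sum_e\mathrm{cost}_d(e)$. We write $\mathsf{LP}$ for the minimum of $\mathrm{val}(d)$. We write $\mathsf{SDP}$ for the minimum over pseudometrics of *negative type*, meaning that $d(u,v)=\|y_u-y_v\|^2$ for some vectors $y_u$. The 0/1 pseudometric of a partition $\pi$ has negative type and value $\mathrm{disagr}(\pi)$.

**The Excess Over a Certificate.** The *slack* of $t=(u,v,w)$ is $s_d(t)=d(u,v)+d(v,w)-d(u,w)\ge0$. The following identity is a form of complementary slackness.

**Lemma 1.** *For every packing $x$ and every pseudometric $d:V\times V\to[0,1]$,*
$$\mathrm{val}(d)-|x|=\sum_tx_t\,s_d(t)+\sum_er_e\,\mathrm{cost}_d(e).$$
*In particular, $\mathsf{LB}\le\mathsf{LP}\le\mathsf{SDP}\le\mathsf{OPT}$.*

Constants hidden by $O(\cdot)$ may depend on $k$ and $\varepsilon$. All proofs are in Appendix A.

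## 3. From Certificates to Clusterings

We give a combinatorial algorithm for tight graphs and a rounding algorithm for arbitrary graphs.

### 3.1. Tight Graphs Through Forced Merges

By (1), a triangle costs 3 only if $u\sim w$ and $v$ lies in another cluster. Algorithm 1 eliminates this case. It makes only merges that every clustering of cost $|x|$ must also make.

> **Algorithm 1** Forced merges (input: $G$ and a packing $x$)
>
> 1. Start with singleton clusters.
> 2. For each $uv\in E^+$ with $r_{uv}>0$, merge the clusters of $u$ and $v$.
> 3. While some $t=(u,v,w)$ with $x_t>0$ has $u\sim w$ and $u\not\sim v$, merge the clusters of $u$ and $v$.
> 4. Return the partition.

**Theorem 2.** *Let $G$ be tight, and let $x$ be an optimal packing supported on $T$ triangles. Algorithm 1 returns a clustering of cost at most $2\,\mathsf{OPT}$ in $O((n+m+T)\log n)$ operations.*

An optimal packing can be found by linear programming, so this gives a polynomial-time 2-approximation on tight graphs. In the language of equality constraints (Bodirsky and Kára, 2008), the algorithm replaces "$v=u$ or $v=w$" by its Horn consequence "$u=w$ implies $u=v$" and runs standard Horn propagation.

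### 3.2. Nearly Tight Graphs Through Repeated Refinement

If $G$ is not tight, a single wrong merge can trigger many others. We therefore round a relaxation instead, using two known kinds of random partitions.

**Lemma 3.** *Let $d$ be a pseudometric on $n$ points, let $\Delta>0$, and let $\varepsilon\in(0,1)$. In randomized polynomial time one can sample a partition with $\Pr[u\not\sim v]\le\lambda\,d(u,v)/\Delta$ for all $u,v$, with either of the following guarantees.*

1. *All clusters have diameter at most $\Delta$, and $\lambda=\beta$, where $1\le\beta=O(\log n)$.*
2. *If $d$ has negative type, then $\Pr[u\sim v]\le\varepsilon$ whenever $d(u,v)>\Delta$, and $\lambda=O(\sqrt{\log n})$.*

The LP version of Algorithm 2 takes $\lambda$ and the partitions in step 4 from part 1 of the lemma. The SDP version takes them from part 2.

> **Algorithm 2** Repeated refinement (input: $G$, $k$, $\varepsilon$)
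>
> 1. Solve the relaxation to obtain $d$.
> 2. Set $\Lambda_j=2\beta(1+\lambda/\varepsilon)^{j-1}$, $\Delta_1=1$ and $\Delta_{j+1}=\varepsilon/\Lambda_j$.
> 3. Sample $\pi_1$ from Lemma 3(1) with diameter bound $1/2$.
> 4. For $j=2,\dots,k$, sample a partition at scale $\Delta_j$, and let $\pi_j$ be its common refinement with $\pi_{j-1}$.
> 5. Return the cheapest of $\pi_1,\dots,\pi_k$.

**Guarantees and Overview of the Analysis.** The algorithm does not need to know a packing.

**Theorem 4.** *For every fixed integer $k\ge1$ and every fixed $\varepsilon\in(0,1)$, there are randomized polynomial-time algorithms whose expected costs are at most, respectively,*

1. $(a_k+\varepsilon)\,\mathsf{LB}+O(\log^kn)\,(\mathsf{LP}-\mathsf{LB})$, *and*
2. $(a_k+\varepsilon)\,\mathsf{LB}+O(\log^{(k+1)/2}n)\,(\mathsf{SDP}-\mathsf{LB})$.

Consider a triangle of zero slack. At coarse scales it usually stays in one cluster and costs 1. At fine scales $u$ and $w$ are usually separated, and it costs at most 2. Between these ranges there is a single scale at which it may cost 3. The weights
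$$p_j=\frac{2^{j-1}}{2^k-1},\qquad j=1,\dots,k,$$
let the savings at the coarse scales pay for almost all of this loss.

**Lemma 5.** *Choose $j$ with probability $p_j$, independently of the partitions, and let $\pi=\pi_j$. Then*

1. *every edge $e$ is a mistake with probability at most $\Lambda_k\,\mathrm{cost}_d(e)$, and*
2. *every bad triangle $t$ satisfies $\mathbb E\,c_\pi(t)\le a_k+\varepsilon+\Lambda_k\,s_d(t)$.*

Theorem 4 follows by combining Lemmas 1 and 5. Choosing among widely separated scales is in the spirit of Zwick's (1998) algorithm for almost satisfiable Horn formulas.

## 4. Limits of Triangle Certificates

Our two main lower bounds use a common intermediate problem. A *triple system* on a finite set $X$ consists of

- a list of $N\ge1$ triples in $X^3$,
- a list of *soft pairs* of distinct points, and
- a set of *conflicts*, which are also pairs of distinct points.

The lists may contain repetitions. A partition $\pi$ of $X$ is *proper* if no cluster contains a conflict. Its cost is $\sum_tc_\pi(t)$, with $c_\pi$ defined by (1), plus the number of separated soft pairs.

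**Lemma 6.** *A triple system can be converted in polynomial time into a simple signed graph with the following properties.*

1. *Its triangles are exactly $N$ vertex-disjoint bad triangles, so $\mathsf{LB}=N$.*
2. *$\mathsf{OPT}$ equals the minimum cost of a proper partition of $X$.*
3. *If a pseudometric $d:X\times X\to[0,1]$ equals 1 on all conflicts, then $\mathsf{LP}\le N+\sum_ts_d(t)+\sum_{uv\text{ soft}}d(u,v)$.*

### 4.1. Hardness on Tight Graphs

**Theorem 7.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish signed graphs with $\mathsf{OPT}=\mathsf{LB}$ from those with $\mathsf{OPT}\ge(2-\varepsilon)\mathsf{LB}$. This holds even when $\mathsf{LB}>0$ and all triangles are vertex-disjoint.*

An algorithm with ratio below $2-\varepsilon$ on tight graphs would distinguish the two cases. Hence the ratio in Theorem 2 is optimal unless P = NP. We reduce from the following result.

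**Theorem 8** (Khot, 2001; see Mastrolilli and Svensson, 2011, for the independent-set formulation). *There is a constant $c_0>0$ such that, for every sufficiently large integer $\ell$, it is NP-hard to distinguish $2^\ell$-colorable graphs from graphs in which every independent set contains at most a fraction $\alpha=2^{-c_0\ell^2}$ of the vertices.*

**The Construction.** Fix $\ell$ so large that $(4\alpha)^{1/\ell}\le\varepsilon/2$. Then fix integers $K$, $1/p$ and $R$ with
$$K\ge\ell^2/\alpha,\qquad \ell\sqrt p\le\alpha,\qquad(1-p^\ell)^R\le\alpha.\tag{2}$$
Let $F$ be the input graph of Theorem 8.

A point of $X$ is a table with $K$ columns. For every $\ell$-element set $I\subseteq[K]$, the table has $R$ rows *of type $I$*. A row of type $I$ has one cell in each column $i\in I$ and no other cells. In addition, each column $i$ contains a bit $b_i$.

We define a distribution $\mu$ on tables, with all of the following choices independent. The bits are uniform. Each row draws a uniform vertex $z$ of $F$. Each cell of that row *shows* $z$ with probability $p$ and is blank otherwise. The table records only the bits and the contents of the cells. Let $X$ be the support of $\mu$.

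- **Triples.** Draw $v\sim\mu$ and a uniform $i\in[K]$. Obtain $u$ from $v$ by resampling column $i$, including its bit, from $\mu$ conditioned on the other columns. Obtain $w$ from $u$ by flipping $b_i$. List each triple $(u,v,w)$ with multiplicity proportional to its probability.
- **Conflicts.** Two tables conflict if they agree except in one row, and there is an edge $zz'$ of $F$ such that all $\ell$ cells of this row show $z$ in one table and $z'$ in the other.

There are no soft pairs.

**Overview of the Analysis.** A coloring of $F$ with $\ell$-bit colors lets us summarize each column by a single bit, so that conflicting tables get different summaries.

**Lemma 9.** *If $F$ is $2^\ell$-colorable, some proper partition has $c_\pi(t)=1$ for every listed triple.*

For soundness, view column resampling as a random walk on $X$. If one step stays in a cluster with probability $\theta$, then $\ell$ steps end in it with probability at least $\theta^\ell$. Because most cells are blank, $\ell$ steps act almost like resampling $\ell$ columns jointly. Joint resampling refreshes entire rows, so it ends in a given conflict-free cluster with probability only $O(\alpha)$.

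**Lemma 10.** *Suppose every independent set of $F$ contains at most a fraction $\alpha$ of the vertices. If $S\subseteq X$ contains no conflict, then a random triple satisfies*
$$\Pr[v\in S,\ u\in S]\le(4\alpha)^{1/\ell}\mu(S).$$

**Comparison to Existing Techniques.** Hiding a few correlated questions among many unrelated ones goes back to Feige and Kilian (2000). The approximate commutation of resampling operators is familiar from high-dimensional expanders, in particular from the $\varepsilon$-product measures of Gur et al. (2022). We prove the estimate we need directly. Our construction combines these ideas with a coloring that is spread over the columns one bit at a time, which is what keeps the certificate exactly tight.

### 4.2. The Exact Trade-off for the Metric LP

**Theorem 11.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, there are arbitrarily large signed graphs with $\mathsf{LB}>0$,*
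$$\mathsf{LP}-\mathsf{LB}=O\big(\mathsf{LB}/\log^{k+1}n\big)\qquad\text{and}\qquad\mathsf{OPT}\ge(a_k-\varepsilon)\,\mathsf{LB}.$$

The construction nests $k+1$ copies of the expander example for multicut (Garg et al., 1996), using a metric composition in the style of Bartal et al. (2005). Taking $k=\lfloor c\rfloor$ in Theorems 4(1) and 11 gives the staircase.

**Corollary 12.** *For every real $c\ge1$, the infimum of the constants $a$ for which*
$$\mathsf{OPT}\le a\,\mathsf{LB}+O(\log^cn)\,(\mathsf{LP}-\mathsf{LB})$$
*holds on all signed graphs is $a_{\lfloor c\rfloor}$.*

### 4.3. Constant Relative Excess

A simple padding argument shows that a certificate within a fixed factor of the optimum does not help.

**Proposition 13.** *Fix $\delta>0$. A polynomial-time $\rho$-approximation on graphs with $\mathsf{OPT}\le(1+\delta)\mathsf{LB}$, for constant $\rho$, yields a polynomial-time $\rho(2+1/\delta)$-approximation on all graphs.*

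By Chawla et al. (2006), achieving any such constant $\rho$ is Unique-Games-hard.

## 5. Conclusion

A tight triangle certificate makes CC approximable within a factor of 2, and no smaller constant is possible unless P = NP. The ratio $2+\varepsilon$ survives an inverse-polylogarithmic relative excess, while a constant relative excess is as hard as the general problem.

We leave open whether some polynomial-time algorithm attains $a\,\mathsf{LB}+O(\log n)(\mathsf{OPT}-\mathsf{LB})$ with $a<3$. By Corollary 12, its analysis could not use the metric LP as its only lower bound on $\mathsf{OPT}$. It would also be interesting to determine the thresholds for certificates that pack longer cycles.

## A. Omitted Proofs

### A.1. Proof of Lemma 1

The costs of the three edges of a bad triangle $t$ sum to $1+s_d(t)$. Since $1=r_e+\sum_{t\ni e}x_t$ for every edge,
$$\mathrm{val}(d)=\sum_tx_t\big(1+s_d(t)\big)+\sum_er_e\,\mathrm{cost}_d(e).$$
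This is the stated identity. Its right-hand side is nonnegative, so $\mathsf{LB}\le\mathsf{LP}$. The other two inequalities follow from inclusion of the feasible sets. ∎

For the 0/1 pseudometric of a partition, the identity reads
$$\mathrm{disagr}(\pi)=\sum_tx_t\,c_\pi(t)+\sum_er_e\,\mathbf 1[e\text{ is a mistake}].\tag{3}$$

### A.2. Proof of Theorem 2

Let $\pi^*$ be optimal, so that $\mathrm{disagr}(\pi^*)=|x|$. By (3), $\pi^*$ makes no mistake on an edge with $r_e>0$, and $c_{\pi^*}(t)=1$ whenever $x_t>0$.

We claim that the algorithm's partition always refines $\pi^*$. Step 2 preserves this property, since $\pi^*$ cuts no positive edge with $r_e>0$. In step 3, $u$ and $w$ share a cluster of $\pi^*$ by induction. As $c_{\pi^*}(t)=1$, equation (1) places $v$ in that cluster too.

The output makes no mistake on a positive edge with $r_e>0$, by step 2. It makes none on a negative edge with $r_e>0$, because it refines $\pi^*$. On termination, every triangle with $x_t>0$ costs at most 2. By (3), the total cost is at most $2|x|=2\,\mathsf{OPT}$.

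For the running time, store a cluster label at each vertex and relabel the smaller cluster in each merge. A triangle can become eligible in step 3 only when $u$ or $w$ is relabeled, so it suffices to queue the support triangles at each relabeled vertex. Every vertex is relabeled at most $\log_2n$ times. ∎

### A.3. Proof of Theorem 4

#### A.3.1. Proof of Lemma 3

Identify points at distance zero. Part 1 is the standard low-diameter decomposition (Bartal, 1996; Calinescu et al., 2001).

For part 2 we use Theorem 3.1 of Arora et al. (2008), which builds on work of Arora, Rao and Vazirani, of Lee, and of Chawla, Gupta and Räcke. It provides absolute constants $C,p_0>0$ with the following property. For every $n$-point metric of negative type and every $\Delta>0$, there is a random set $U$ such that
$$\Pr\big[v\in U\text{ and }d(u,U)\ge\tau\big]\ge p_0\quad\text{whenever }d(u,v)\ge\Delta,\qquad\text{where }\tau=\frac{\Delta}{C\sqrt{\log n}}.$$
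Their construction samples $U$ in randomized polynomial time.

Choose $\theta$ uniformly in $(0,\tau)$, and split the points into $\{z:d(z,U)<\theta\}$ and its complement. The map $z\mapsto d(z,U)$ is 1-Lipschitz when $U\ne\emptyset$, and nothing is separated when $U=\emptyset$. So any pair is separated with probability at most $d(u,v)/\tau$. A pair at distance at least $\Delta$ is separated with probability at least $p_0$. The common refinement of $\lceil\ln(1/\varepsilon)/p_0\rceil$ independent splits has the required properties. ∎

#### A.3.2. Proof of Lemma 5

We have $\Lambda_1=2\beta$ and $\Lambda_j=\Lambda_{j-1}+\lambda/\Delta_j$. Induction and a union bound give
$$\Pr[u\not\sim v\text{ in }\pi_j]\le\Lambda_j\,d(u,v).\tag{4}$$
This proves part 1 for positive edges. Every $\pi_j$ refines $\pi_1$, so a negative edge $uv$ can be a mistake only if $d(u,v)\le1/2$. In that case $\Lambda_k\,\mathrm{cost}_d(uv)\ge1$, which completes part 1.

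For part 2, let $t=(u,v,w)$, $D=d(u,w)$ and $s=s_d(t)$. The scales decrease from $\Delta_1=1$. Let $i\le k$ be the largest index with $D\le\Delta_i$. There are three cases.

- If $j<i$, then $D\le\Delta_{j+1}=\varepsilon/\Lambda_j$. By (1) and (4),
$$\mathbb E\,c_{\pi_j}(t)\le1+\Lambda_j\big(d(u,v)+d(v,w)\big)=1+\Lambda_j(D+s)\le1+\varepsilon+\Lambda_ks.$$
- If $j=i$, we use $c_{\pi_j}(t)\le3$.
- If $j>i$, then $j\ge2$ and $D>\Delta_j$. So $u\sim w$ with probability at most $\varepsilon$, and $\mathbb E\,c_{\pi_j}(t)\le2+\varepsilon$.

Averaging gives
$$\mathbb E\,c_\pi(t)\le2+p_i-\sum_{j<i}p_j+\varepsilon+\Lambda_ks.$$
The claim follows because $p_i-\sum_{j<i}p_j=1/(2^k-1)$. ∎

**Putting Everything Together.** Let $x$ be an optimal packing. The cheapest $\pi_j$ costs no more than the weighted average. By (3), Lemma 5 and Lemma 1, the expected cost of the output is at most
$$(a_k+\varepsilon)|x|+\Lambda_k\Big(\sum_tx_ts_d(t)+\sum_er_e\,\mathrm{cost}_d(e)\Big)=(a_k+\varepsilon)\mathsf{LB}+\Lambda_k\big(\mathrm{val}(d)-\mathsf{LB}\big).$$
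In the LP version $\Lambda_k=O(\log^kn)$, and in the SDP version $\Lambda_k=O(\log^{(k+1)/2}n)$.

It remains to account for solving the SDP only approximately. If $G$ has a bad triangle, then $\mathsf{LB}\ge1$. A feasible solution of value at most $\mathsf{SDP}+\varepsilon/\Lambda_k$ then adds at most $\varepsilon\,\mathsf{LB}$ to the bound, so it suffices to run the algorithm with $\varepsilon/2$. Otherwise $\mathsf{LB}=0$, and the LP version with $k=1$ already meets the second bound. ∎

### A.4. Proof of Lemma 6

Let $M$ be $3N+1$ plus the number of soft pairs. Start with the vertex set $X$ and no edges. Below, a *path* always has two edges and its own new middle vertex.

- For each listed triple $t=(u,v,w)$, add a bad triangle $(u_t,v_t,w_t)$ on three new vertices. Join each of these copies to its original by two positive paths.
- For each listed soft pair, join its points by one positive path.
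- For each conflict $\{u,u'\}$, add $M$ paths from $u$ to $u'$, each with a positive edge at $u$ and a negative edge at $u'$.

The graph is simple and has polynomial size. Points of $X$ are adjacent only to middle vertices, and the two neighbors of a middle vertex are nonadjacent. Hence the only triangles are the $N$ that we added, which proves part 1.

Map each point of $X$ to itself, each copy to its original, and each middle vertex to a point of $X$ joined to it by a positive edge. Pulling back $d$ along this map gives a pseudometric whose value is the bound in part 3. Applying the same argument to a proper partition shows that $\mathsf{OPT}$ is at most its cost. The partition into singletons is proper, so $\mathsf{OPT}<M$.

Conversely, take an optimal clustering of the graph, and let $\pi$ be its restriction to $X$. If a cluster of $\pi$ contained a conflict, each of the $M$ corresponding paths would contain a mistake. Hence $\pi$ is proper. Each separated soft pair causes a mistake on its path. Finally, suppose that exactly $j$ copies in a triple $t$ are separated from their originals. Their paths contain at least $2j$ mistakes. These copies meet at most $2j$ edges of the triangle, so the triangle contains at least $c_\pi(t)-2j$ mistakes. Thus $\mathsf{OPT}$ is at least the cost of $\pi$, which proves part 2. ∎

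### A.5. Proof of Theorem 7

#### A.5.1. Proof of Lemma 9

Let $\sigma:V(F)\to\mathbb F_2^\ell$ be a proper coloring. Consider a row of type $I=\{i_1<\dots<i_\ell\}$. Give its cell in column $i_j$ the value $\sigma(z)_j$ if the cell shows $z$, and the value 0 if it is blank. For a table $\omega$, define $\chi(\omega)\in\mathbb F_2^K$ by
$$\chi_i(\omega)=b_i+\text{the sum of the values of the cells in column }i.$$
Cluster the tables by $\chi$.

If two tables conflict through a row of type $I$ and an edge $zz'$, their $\chi$-values on $I$ differ by $\sigma(z)+\sigma(z')\ne0$. So the partition is proper.

In a listed triple, the three tables agree outside one column $i$. Their $\chi$-values therefore agree outside coordinate $i$. Moreover, $\chi_i(u)\ne\chi_i(w)$. Hence $\chi(v)$ equals $\chi(u)$ or $\chi(w)$, and the triple costs 1 by (1). ∎

#### A.5.2. Proof of Lemma 10

We work in $L^2(\mu)$. For $J\subseteq[K]$, let $E_J$ denote conditional expectation given all columns outside $J$, and write $E_i=E_{\{i\}}$. Each $E_J$ is an orthogonal projection.

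**Claim 14.** *If $i\notin J$, then $\|E_iE_J-E_{J\cup\{i\}}\|\le\sqrt p$.*

*Proof.* The *maximal correlation* of random variables $Y,Z$ is the least $\gamma\ge0$ such that
$$|\mathrm{Cov}(g(Y),h(Z))|\le\gamma\sqrt{\mathrm{Var}\,g(Y)\cdot\mathrm{Var}\,h(Z)}$$
for all real functions $g,h$. For independent pairs $(Y_s,Z_s)$, the maximal correlation of the tuples $(Y_s)_s$ and $(Z_s)_s$ is the maximum of the individual maximal correlations (Witsenhausen, 1975).

Let $W$ denote the columns outside $J\cup\{i\}$, and condition on a value of $W$. We show that column $i$ and the tuple of columns in $J$ have maximal correlation at most $\sqrt p$. The rows and the bits remain mutually independent under this conditioning, and each bit belongs to only one column. So it suffices to consider a single row that has a cell in column $i$. Let $Y$ be this cell, let $Z$ be the row's cells in $J$, and let $z$ be the row's vertex.

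If $W$ contains a nonblank cell of the row, then $z$ is fixed, and $Y$ and $Z$ are independent. Otherwise $z$ is still uniform, and $Y$ and $Z$ are independent given $z$. Let $g(Y)$ and $h(Z)$ have mean zero. Then
$$\mathbb E[g(Y)\mid z]=p\,g(z)+(1-p)\,g(\text{blank})$$
has mean zero and variance
$$p^2\,\mathrm{Var}\,g(z)\le p^2\,\mathbb E\,g(z)^2\le p\,\mathbb E\,g(Y)^2.$$
Since $\mathbb E[g(Y)h(Z)]=\mathbb E\big[\mathbb E[g(Y)\mid z]\,h(Z)\big]$, Cauchy–Schwarz bounds the maximal correlation by $\sqrt p$.

Now let $f,f'\in L^2(\mu)$. Given $W$, the function $E_if$ depends only on the columns in $J$, and $E_Jf'$ depends only on column $i$. Their conditional means are $E_{J\cup\{i\}}f$ and $E_{J\cup\{i\}}f'$. Therefore
$$\begin{aligned}\big|\langle f,(E_iE_J-E_{J\cup\{i\}})f'\rangle\big|&=\big|\mathbb E\,\mathrm{Cov}(E_if,E_Jf'\mid W)\big|\\&\le\sqrt p\;\mathbb E\sqrt{\mathrm{Var}(E_if\mid W)\,\mathrm{Var}(E_Jf'\mid W)}\\&\le\sqrt p\,\|f\|\,\|f'\|.\qquad\square\end{aligned}$$

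**Claim 15.** *If $|I|=\ell$, then $E_I\mathbf 1_S\le2\alpha$ pointwise.*

*Proof.* Fix the columns outside $I$. This does not affect the $R$ rows of type $I$. Call such a row *full* if none of its cells is blank. With probability $(1-p^\ell)^R\le\alpha$, none of them is full.

Otherwise, condition on which of them is the first full row, and on the entire table outside that row. The vertex shown in the row is still uniform. The vertices for which the resulting table lies in $S$ form an independent set of $F$, because $S$ contains no conflict. So the table lies in $S$ with conditional probability at most $\alpha$. □

To prove the lemma, assume $S\neq\emptyset$, and set
$$f=\mathbf 1_S/\sqrt{\mu(S)},\qquad P=\frac1K\sum_{i=1}^KE_i.$$
Then $\|f\|=1$ and $\Pr[v\in S,u\in S]=\mu(S)\langle f,Pf\rangle$. The operator $P$ is self-adjoint and positive semidefinite. By the spectral theorem and Jensen's inequality,
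$$\langle f,Pf\rangle^\ell\le\langle f,P^\ell f\rangle=\mathbb E_{i_1,\dots,i_\ell}\langle f,E_{i_1}\cdots E_{i_\ell}f\rangle,$$
where the indices are independent and uniform in $[K]$.

By (2), some index repeats with probability at most $\ell^2/K\le\alpha$. In that case we bound the inner product by 1.

Otherwise let $I=\{i_1,\dots,i_\ell\}$. All the operators are contractions, so $\ell-1$ applications of Claim 14 give
$$\|E_{i_1}\cdots E_{i_\ell}-E_I\|\le(\ell-1)\sqrt p\le\alpha.$$
Claim 15 gives $\langle f,E_If\rangle\le2\alpha$, so the inner product is at most $3\alpha$. Altogether, $\langle f,Pf\rangle^\ell\le4\alpha$. ∎

**Putting Everything Together.** We first check the size of the reduction. A table has a constant number of cells, so $|X|=|V(F)|^{O(1)}$. To resample column $i$, draw a fresh bit and make each cell of the column nonblank with probability $p$. A nonblank cell copies the vertex shown elsewhere in its row if there is one, and otherwise shows a fresh uniform vertex. Thus a random triple is a function of constantly many uniform choices from $V(F)$, $[1/p]$, $[K]$ and $\{0,1\}$. Listing one triple per outcome takes deterministic polynomial time.

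Now apply Lemma 6. If $F$ is $2^\ell$-colorable, Lemma 9 gives $\mathsf{OPT}=N=\mathsf{LB}$.

In the other case of Theorem 8, take any proper partition. Summing Lemma 10 over its clusters gives $\Pr[v\sim u]\le\varepsilon/2$. The pairs $(v,u)$ and $(v,w)$ have the same distribution, since the resampled bit is uniform and independent of all other choices. By (1), the average triple costs at least
$$\Pr[v\not\sim u]+\Pr[v\not\sim w]\ge2-\varepsilon.$$
Hence $\mathsf{OPT}\ge(2-\varepsilon)\mathsf{LB}$. ∎

### A.6. Proof of Theorem 11

Let $\eta=\varepsilon/8$. For some constant $\kappa$ and infinitely many $h$, there is a simple $\kappa$-regular graph $H$ on $h$ vertices whose normalized adjacency operator $A$ has second largest eigenvalue at most $\eta$ (Lubotzky et al., 1988). Define
$$L=\big\lfloor\tfrac12\log_\kappa h\big\rfloor,\qquad d_H(a,b)=\min\{\mathrm{dist}_H(a,b),L\}.$$
Take $h$ so large that $L\ge2$ and $h^{-1/2}\le\eta$. A ball of radius $L-1$ has at most $\kappa^L\le\sqrt h$ vertices. So two independent uniform vertices satisfy $d_H=L$ with probability at least $1-\eta$.

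**The Metric.** Let $X=V(H)^{k+1}$ and $\delta_j=(2/L)^{k+1-j}/L$ for $1\le j\le k+1$. The $\delta_j$ are nondecreasing and satisfy
$$L\delta_j=2\delta_{j+1}\quad(j\le k),\qquad L\delta_{k+1}=1.$$
For distinct $u,v\in X$, let $j$ be the largest coordinate in which they differ, and set $d(u,v)=\delta_j\,d_H(u_j,v_j)\le1$.

To check the triangle inequality, take three distinct points, and let $j$ be the largest coordinate in which they do not all agree. If their $j$-th coordinates are pairwise distinct, the inequality follows from that for $d_H$. Otherwise, say $u_j=w_j\ne v_j$. Then $j\ge2$, $d(u,v)=d(w,v)\ge\delta_j$ and $d(u,w)\le L\delta_{j-1}=2\delta_j$. All three inequalities follow.

**The Triple System.** The conflicts are the pairs at distance 1. A random soft pair consists of a uniform point and the point obtained by moving its first coordinate to a uniform neighbor in $H$. Such a pair has distance $\delta_1$.

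For $1\le j\le k$, a random triple $(u,v,w)$ *of level $j$* is drawn as follows.

1. The three points share uniformly random coordinates above $j+1$.
2. For a uniform oriented edge $(a,b)$ of $H$, set $u_{j+1}=w_{j+1}=a$ and $v_{j+1}=b$.
3. All remaining coordinates are independent and uniform, conditioned on $d_H(u_j,w_j)=L$.

Then $d(u,v)=d(v,w)=\delta_{j+1}$ and $d(u,w)=L\delta_j=2\delta_{j+1}$. So every such triple has slack zero.

We list $N$ triples so that a uniform entry is a random triple of level $j$ with probability $p_j$. We also list $N$ soft pairs so that a uniform entry is a random soft pair. Each of the $k+1$ underlying distributions is uniform on a set of size at most $|X|^3$. We may therefore take $N$ to be $2^k-1$ times the product of these sizes.

The graph from Lemma 6 has $h\le n\le h^{O(1)}$ vertices, so $L=\Omega(\log n)$. It satisfies $\mathsf{LB}=N$ and
$$\mathsf{LP}-\mathsf{LB}\le N\delta_1=2^kN/L^{k+1}=O\big(\mathsf{LB}/\log^{k+1}n\big).$$

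**The Cost of a Proper Partition.** Fix a proper partition of $X$. For $1\le j\le k+1$, draw two points that share uniform coordinates above $j$ and have independent uniform coordinates at and below $j$. Let $q_j$ be the probability that they share a cluster. Define $q'_j$ in the same way, except that their $j$-th coordinates form a uniform oriented edge of $H$. Two independent points conflict with probability at least $1-\eta$, so $q_{k+1}\le\eta$.

**Claim 16.** *For every $j$, we have $q'_j\le q_j+\eta$.*

*Proof.* Condition on the shared coordinates. For a cluster $S$, let $f_S(a)$ be the probability that a point lies in $S$, given that its $j$-th coordinate is $a$ and its lower coordinates are uniform. Under the uniform measure on $V(H)$,
$$\sum_S\langle f_S,Af_S\rangle\le\sum_S(\mathbb Ef_S)^2+\eta\sum_S\mathbb Ef_S^2\le\sum_S(\mathbb Ef_S)^2+\eta,$$
because $\sum_Sf_S^2\le\sum_Sf_S=1$. Averaging over the shared coordinates proves the claim. □

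Without the conditioning in step 3, a triple of level $j$ would have expected cost $2(1-q'_{j+1})+q_j$. The conditioning removes an event of probability at most $\eta$, so it lowers the expectation by at most $3\eta$. By Claim 16, the expected cost is at least
$$2+q_j-2q_{j+1}-5\eta.$$
The weighted sum over the levels telescopes:
$$\sum_{j=1}^kp_j(q_j-2q_{j+1})=\frac{q_1-2^kq_{k+1}}{2^k-1}\ge\frac{q_1}{2^k-1}-2\eta.$$
A random soft pair is separated with probability $1-q'_1\ge1-q_1-\eta$. The cost of the partition, divided by $N$, is therefore at least
$$2+\frac{q_1}{2^k-1}+(1-q_1)-8\eta\ \ge\ 2+\frac1{2^k-1}-8\eta=a_k-\varepsilon.$$
Lemma 6(2) now gives $\mathsf{OPT}\ge(a_k-\varepsilon)\mathsf{LB}$. ∎

### A.7. Proof of Proposition 13

For each $s=0,\dots,\lceil m/\delta\rceil$, add $s$ isolated bad triangles to $G$ and run the assumed algorithm for its polynomial time bound. Restrict each valid output to $G$, and return the best of these clusterings.

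For $s=\lceil\mathsf{OPT}/\delta\rceil$, the padded graph has a packing of value $s$ and optimum $\mathsf{OPT}+s\le(1+\delta)s$. The promise therefore holds. Since $\mathsf{OPT}$ is an integer, $s\le(1+1/\delta)\mathsf{OPT}$. The returned clustering costs at most $\rho(\mathsf{OPT}+s)\le\rho(2+1/\delta)\mathsf{OPT}$. ∎
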